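# The Limits of Obtaining Diverse Solutions by Minimizing Similarity

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to compute $k$ diverse, approximately optimal solutions is to ask repeatedly for a good solution that has little in common with those already found. Gao, Goswami, Karthik, Tsai, Tsai and Yang (2022) formalized this step as similarity budget constrained optimization (BCO). They showed that a $(1+\epsilon)$-approximation of similarity gives a 4-approximation of diversity, provided that the budget is met exactly and the optimal average distance is at least a $4\epsilon/(1+2\epsilon)$ fraction of the diameter. They left open whether their reduction extends to the GAP class of Papadimitriou and Yannakakis.

We determine how far this reduction can be improved, for problems whose solutions are $r$-element sets under Hamming distance. All lower bounds assume only $\mathcal P\ne\mathcal{NP}$, and they hold even if solution quality is relaxed by any constant factor.

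- For every $\eta>0$ we construct a problem whose GAP version is solvable in time $2^{O(\epsilon^{-\eta})}\cdot\mathrm{poly}$, but whose diversity cannot be approximated within $r^{1-\eta}$ for any fixed $k\ge2$. A factor of $r$ is trivial.
- Suppose that similarity can be approximated within $a>1$ for arbitrary nonnegative weights, and that the best $k$ solutions share on average a fraction $s$ of their elements. We find the optimal overlap guarantee for every $a$, $k$ and $s$, up to an arbitrarily small additive error. It tends to $\min\{1,a^2s\}$ as $k$ grows.
- The 4-approximation remains valid when the budget is also approximated. For $k=2$ and $\epsilon<1/2$, the constant $4\epsilon/(1+2\epsilon)$ in its hypothesis is optimal.

The hard problems are built for this purpose from list-decodable codes. We also show that diverse $c$-approximate shortest paths in $N$-vertex digraphs cannot be approximated within $N^{1-\eta}$ for any $c>1$. Hence the 2-approximation stated for that problem by Gao et al. cannot hold for Hamming distance unless $\mathcal P=\mathcal{NP}$.

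## 1 Introduction

A planner who alternates between several routes or networks wants each of them to be cheap and wants them to differ from one another. Gao et al. [13] model this as the *diversity computational problem* (DCP): among the $c$-approximate solutions of an instance, choose $k$ with the largest average pairwise distance. They reduce it to a problem with two objectives, in which one seeks a solution that meets the cost budget and is far from those chosen so far.

There are two ways to ask for such a solution. One can maximize distance, or one can minimize similarity. When all solutions have the same size, the two have the same optimum. The second is often more convenient, because it is the original minimization problem with one more nonnegative weight function. Known algorithms for constrained spanning trees, for example, apply to it directly.

The two formulations separate once approximation is allowed, since **a small relative error in similarity can be a large relative error in distance**. Accordingly, the main theorem of [13] has a restricted form for similarity. Its "Type 5" case allows an error of $1+\epsilon$ only if the budget is met exactly and the optimal average distance is at least $4\epsilon D/(1+2\epsilon)$, where $D$ is the diameter of the solution space. The second open question of [13] asks about errors in both objectives. That case would bring in the whole GAP class of [22], which consists of the problems whose Pareto curves admit an approximation scheme.

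### 1.1 Our Contributions

We work with problems whose solutions are sets of a common size $r$, under Hamming distance.

**The GAP class.** Under the Type 5 condition, an error in the budget is harmless (Proposition 10). Without a condition on the optimal diversity, the reduction fails almost completely. Theorem 7 gives a problem with an efficient approximation scheme for GAP whose diversity is $\mathcal{NP}$-hard to approximate within $r^{1-\eta}$. Together these results answer the question of [13].

**The exact trade-off.** Let $s$ be the least possible average fraction of elements shared by two of $k$ solutions. Given an $a$-approximation for weighted similarity, we show that the best guarantee on this fraction is

$$H_{a,k}(s)=\min\left\{1,\ \ \frac ak+\Big(1-\frac1k\Big)a^2s,\ \ \frac{a\kappa}{k}+\frac{a(k-1)s-\kappa+1}{\kappa+1}\right\},\qquad \kappa=\Big\lfloor \frac ka\Big\rfloor. \tag{1}$$

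For every $\eta>0$, overlap $H_{a,k}(s)+\eta$ is achievable in polynomial time (Theorem 14). For rational $a>1$ and $s$, there are problems on which $H_{a,k}(s)-\eta$ is $\mathcal{NP}$-hard to beat (Theorem 9). The function $H_{a,k}(s)$ is within $a^2/k$ of $\min\{1,a^2s\}$, so the approximation factor is squared.

The matching algorithm uses arbitrary weights. With only the unweighted BCO of [13], we match (1) for $k=2$, and up to an additive $O(a^2/k)$ in general.

**Solutions of unequal size.** If solutions have different sizes, even exact minimization of overlap does not control Hamming distance. Theorem 15 shows that diverse approximate shortest paths are then inapproximable.

### 1.2 Hiding Solutions with Codes

Our hard instances contain *decoys*, which are easy to find and not diverse, and *hidden solutions*, which are diverse and encode satisfying assignments of a formula. The difficulty is that the similarity problem must really be approximable in polynomial time, for every weight function.

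We arrange that each weight function has one of two properties with respect to a given hidden solution. Either some decoy is almost as light, or the weights are correlated with the hidden solution. In the second case a list decoder recovers the assignment from the weights.

These problems limit what any general reduction can achieve. They do not give lower bounds for a particular problem such as minimum spanning tree.

Section 2 discusses related work and Section 3 gives the definitions. Section 4 presents the general construction, which Sections 5 and 6 apply to the GAP class and to the trade-off (1). Section 7 treats shortest paths, and Section 8 lists open problems.

## 2 Related Work

Hanaka et al. [17] use local search [4] to obtain a $1-2/k$ fraction of the optimal diversity when weighted solutions can be enumerated in exact order. Gálvez et al. [12] combine this with budgets, optimizing the diversity objective exactly over a suitable subfamily of solutions. Austrin et al. [1] and Goswami and Srinivasan [14] allow a multiplicative error in *distance*. None of these guarantees applies to a multiplicative error in similarity. For that setting, the Type 5 bound of [13] is the only general result we know.

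On the negative side, [12] shows that diverse knapsack and diverse planar independent set admit no approximation scheme unless solution quality is relaxed as well. With that relaxation, both problems do have one. Our lower bounds survive any constant relaxation of quality.

**Sources of the techniques:** The idea of using list-decodable codes to turn an oracle lower bound into computational hardness is due to Dobzinski and Vondrák [6], who applied it to submodular optimization. We use Sudan's decoder [24] in Section 6. The decoder in Section 5 counts with Hilbert functions, in the spirit of [21]. Its use of distinct degrees to evade subvarieties is inspired by [7]. Our matching algorithm is the Frank–Wolfe method with an approximate linear oracle; compare [10]. Its rounding step is a form of the known fact that suitable sampling without replacement is no worse than sampling with replacement [11, 23].

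## 3 Problem Statement

**Definition 1 (Uniform problem).** An instance of a *uniform problem* specifies a ground set $E$, an integer $r$, an implicit family $\mathsf{Sol}$ of $r$-subsets of $E$, and a cost for each solution. We write $\Omega(c)$ for the set of $c$-approximately optimal solutions. The distance is $d(y,y')=|y\triangle y'|$, and $D$ is the diameter of $\mathsf{Sol}$. The *overlap* of a set $S$ of $k\geq 2$ solutions is

$$\mathrm{ov}(S)=\frac1{k(k-1)r}\sum_{y\neq y'\in S}|y\cap y'|,$$

where the sum is over ordered pairs. The average distance in $S$ is $2r(1-\mathrm{ov}(S))$.

**Definition 2 (DCP).** Assume $|\Omega(c)|\ge k$, and let $\mathrm{OPT}$ be the largest average distance of $k$ distinct members of $\Omega(c)$. An *$(\alpha,\beta)$ bi-approximation* returns $k$ distinct members of $\Omega(\beta c)$ with average distance at least $\mathrm{OPT}/\alpha$.

**Definition 3 (Similarity BCO).** The input of the *weighted similarity BCO* is an instance, a factor $c$, weights $w:E\to\mathbb Z_{\ge0}$, and a possibly empty list $X$ of solutions. An *$(a,b)$ bi-approximation* returns $y\in\Omega(bc)\setminus X$ such that $w(y)\le a\,w(y')$ for all $y'\in\Omega(c)\setminus X$. It may fail only if there is no such $y'$. The *unweighted* similarity BCO is the special case where $|X|\le k$ and $w(e)=|\{y\in X:e\in y\}|$.

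Gao et al. define the similarity of two solutions as $D-d(y,y')$. This equals $2|y\cap y'|$ when $D=2r$, which holds in all hard instances of Sections 4–6. On those instances their BCO is exactly the unweighted one above.

**Definition 4 (GAP [22]).** The input is an instance, nonnegative weight functions $w_1,\dots,w_p$, bounds $B_1,\dots,B_p$, and $\epsilon\in(0,1]$. The task is to return a solution with $w_i(y)\le(1+\epsilon)B_i$ for all $i$, or to report correctly that no solution has $w_i(y)\le B_i$ for all $i$.

We identify sets with their indicator vectors. Let $\varphi=\varphi_k$ be the piecewise linear function on $[0,1]$ with breakpoint values

$$\varphi(i/k)=\frac{i(i-1)}{k(k-1)},\qquad i=0,\dots,k.$$

It is convex and nondecreasing, and $\varphi(z)\le z$. If $z$ is the mean vector of $k$ solutions $S$, then $r\cdot\mathrm{ov}(S)=\sum_e\varphi(z_e)$.

## 4 The Reduction: From Satisfiability to Diversity

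**Definition 5 (Hiding scheme).** For every sufficiently large $m$, a *hiding scheme* specifies the following, computably in time $\mathrm{poly}(m)$:

- disjoint sets $V$ and $W$, integers $r\ge q\ge t\ge1$ with $q\ge m$, and rationals $a\ge1$ and $\xi>0$;
- a nonempty list $\mathcal B$ of $r$-subsets of $V$, the *base sets*;
- for any given $u\in\{0,1\}^m$, a nonempty list $\mathcal H(u)$ of $r$-subsets of $V\cup W$, the *hidden sets*.

Let $x(e)$ be the fraction of base sets that contain $e$, and let $x(U)=\sum_{e\in U}x(e)$. We require $x(e)\ge\xi$ for all $e\in V$, and two further properties.

- **(H1)** Every hidden set has at least $2q$ elements in $W$.
- **(H2)** Given $U\subseteq V$, a polynomial time *decoder* outputs a list that contains every $u$ for which some $y\in\mathcal H(u)$ satisfies $a|y\cap U|<x(U)-\xi t$.

A scheme defines a uniform minimization problem. An instance is a CNF formula $\Phi$ on $m$ variables, padded with unused variables if $m$ is too small. There are three kinds of solutions:

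1. the *decoys* $(v\setminus R)\cup Z$, where $v\in\mathcal B$, $R\subseteq v$, $Z\subseteq W$ and $|R|=|Z|=q$;
2. the sets in $\mathcal H(u)$, for every assignment $u$ that satisfies $\Phi$;
3. one set $y_\infty$ consisting of $r$ new elements.

Elements of $V\cup W$ cost $1$, and elements of $y_\infty$ cost $r$. Thus $D=2r$, every solution other than $y_\infty$ is optimal, and $y_\infty\notin\Omega(c)$ when $c<r$. In particular, for fixed $c$ and $\beta$ and large $m$, we have $\Omega(\beta c)=\Omega(1)$.

**Lemma 6 (Hiding lemma).** *The problem defined by a hiding scheme has the following properties.*

1. *Membership in $\mathsf{Sol}$ is decidable in polynomial time.*
2. *The weighted similarity BCO has a polynomial time $(a,1)$ bi-approximation. It can be solved exactly in time $2^m\cdot\mathrm{poly}$.*
3. *Suppose $|\mathcal B|=1$, and fix $p$. If $pt\le q$ and $a\le1+\epsilon/3$, then GAP with $p$ objectives is solvable in time polynomial in the input size and $1/\epsilon$. Without these two inequalities, it is solvable in $2^m$ times such a polynomial.*

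*Proof.* For part 1, only hidden sets need attention. If $y\in\mathcal H(u)$, then (H1) gives $|V\setminus y|\ge2q>t$, so $x(V\setminus y)>\xi t$. The decoder therefore lists $u$ on input $V\setminus y$, and we check each listed assignment.

For the other parts, let $w$ be a nonnegative weight function. Let $T$ consist of the $t$ heaviest elements of $V$, and put $U_\lambda=\{e\in V:w(e)>\lambda\}$ for $\lambda\geq0$. Say that $w$ *exposes* $u$ if the decoder lists $u$ on some $U_\lambda$. There are at most $|V|+1$ distinct sets $U_\lambda$, so the exposed assignments can be listed in polynomial time.

**Claim.** *If $u$ is not exposed and $y\in\mathcal H(u)$, then there is $v\in\mathcal B$ such that*

$$w\big((v\setminus R)\cup Z\big)\le a\,w(y)$$

*for every $q$-set $R$ with $v\cap T\subseteq R\subseteq v$ and every $q$-set $Z\subseteq y\cap W$.*

For each $\lambda$, either $U_\lambda\subseteq T$ or $T\subseteq U_\lambda$. In the first case $x(U_\lambda\setminus T)=0$. In the second case (H2) gives $x(U_\lambda\setminus T)\le x(U_\lambda)-\xi t\le a|y\cap U_\lambda|$. Integrating over $\lambda$,

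$$\frac1{|\mathcal B|}\sum_{v\in\mathcal B}w(v\setminus T)=\int_0^\infty x(U_\lambda\setminus T)\,d\lambda\le a\int_0^\infty|y\cap U_\lambda|\,d\lambda=a\,w(y\cap V).$$

So some $v$ has $w(v\setminus T)\le a\,w(y\cap V)$. Since $w(Z)\le w(y\cap W)$ and $a\geq1$, the claim follows.

For part 2, note that a decoy of $v$ is any choice of $r-q$ elements of $v$ and $q$ elements of $W$. The lightest one with prescribed included and excluded elements is found by sorting. Lawler's method [19] therefore finds the lightest decoy outside $X$ in polynomial time. Enumerating all assignments in addition gives the exact algorithm, and this takes polynomial time when $|X|\ge2^m$.

If $|X|<2^m$, we return the lightest set outside $X$ among the following candidates:

- the decoy just found;
- the hidden sets of exposed satisfying assignments;
- $y_\infty$, if $c\ge r$.

The only solutions not accounted for are hidden sets $y$ of unexposed assignments. For each such $y$, the claim and (H1) give at least $\binom{2q}q\ge2^m>|X|$ decoys of weight at most $a\,w(y)$. One of them lies outside $X$.

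For part 3, GAP restricted to the decoys has a fully polynomial algorithm. Discard every element that alone exceeds a bound. For each $B_i>0$, round $w_i$ down to multiples of $\epsilon B_i/(3r)$. Then run dynamic programming over the $p$ rounded totals and the two cardinalities. This has error at most $\epsilon/3$. Together with a test of $y_\infty$ and of all assignments, it gives the $2^m$ bound.

Under the two inequalities, we instead test $y_\infty$ and the hidden sets of the satisfying assignments exposed by some $w_i$. We also run the dynamic program with bounds $aB_i$. Suppose that an untested hidden solution meets all the bounds $B_i$. Since $pt\le q$, we can choose $R$ to contain the $t$ heaviest elements of $V$ in the unique base set, for all $p$ objectives at once. The claim then gives one decoy that meets all the bounds $aB_i$. The dynamic program returns a solution within a factor $(1+\epsilon/3)^2\le1+\epsilon$ of every $B_i$. ∎

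## 5 Application 1: The GAP Class

Any $k$ distinct solutions of a uniform problem give an $r$-approximation, because distances lie between $2$ and $2r$. An approximation scheme for GAP adds almost nothing to this.

**Theorem 7 (GAP does not imply diversity).** *For every $\eta\in(0,1)$ there is a uniform problem with linear costs, $D=2r$ and $|E|\le3r$ such that:*

1. *GAP, for any fixed number of nonnegative linear objectives, is solvable in time $2^{O(\epsilon^{-\eta})}\cdot\mathrm{poly}$.*
2. *The weighted similarity BCO has a $(1+\epsilon,1)$ bi-approximation with the same running time.*
3. *For all fixed $k\ge2$ and $c,\beta\ge1$, the DCP has no polynomial time $(r^{1-\eta},\beta)$ bi-approximation unless $\mathcal P=\mathcal{NP}$.*

A hidden solution will be obtained from $V$ by removing the graph of a polynomial. The graph must be nearly as large as $V$, yet recoverable from any small set that is correlated with it.

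Fix $n\ge2$ and a prime $\ell$, and let $\mathbb F=\mathbb F_\ell$. For $u\in\mathbb F^m$ define

$$f_u=\sum_{i=1}^m u_i\sum_{j=1}^nZ_j^{\,i+j},\qquad A_u=\{(f_u(z),z):z\in\mathbb F^n\}\subseteq\mathbb F^{n+1}.$$

We write the coordinates of $\mathbb F^{n+1}$ as $Z_0,\dots,Z_n$.

**Lemma 8 (Decoding).** *Let $C=(n+1)(n+3)$, and let $m$ be large enough in terms of $n$. Given $U\subseteq\mathbb F^{n+1}$, one can list, in time polynomial in $\ell$ and $m$, all $u$ with $|A_u\cap U|>m^{-n}|U|+m^C$.*

We use the following theorem of Chistov and Grigoriev [5, 15]. For a fixed number of variables, the $\mathbb F$-irreducible components of the zero set of a system of polynomials over $\mathbb F$ can be computed in time polynomial in $\ell$, the degrees and the size of the system. Each component is given by defining equations and a generic point. Substituting the generic point reduces the condition that a polynomial vanishes on the component to a linear system in its coefficients.

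*Proof.* Put $\Delta=m+n$ and $T=\Delta m^{n+1}$, so that $T\le m^{n+3}$. The set $A_u$ consists of the zeros in $\mathbb F^{n+1}$ of $G_u=Z_0-f_u$, which has degree at most $\Delta$.

For an $\mathbb F$-irreducible variety $Y$, let $R_e(Y)$ be the space of polynomials of degree at most $e$, modulo those that vanish on $Y$. Here vanishing is understood over the algebraic closure. Let $h(e)=\dim R_e(Y)$, so $1\le h(e)\le(e+1)^{n+1}$. Some $e\in\{\Delta,2\Delta,\dots,T\}$ satisfies

$$h(e-\Delta)\ge(1-m^{-n})\,h(e). \tag{2}$$

Otherwise $h(T)>(1-m^{-n})^{-m^{n+1}}\ge\exp(m)$, which exceeds $(T+1)^{n+1}$ for large $m$.

**Finding candidate varieties.** We process pairs $(Y,U')$ with $U'\subseteq Y$ recursively, starting from the whole affine space and $U$. If $\dim Y=0$, we stop. In this case $|U'|\le1$, since $Y$ is a single Galois orbit. Otherwise we *record* $Y$, choose $e$ as in (2), and do the following.

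1. While the evaluation map $R_e(Y)\to\mathbb F^{U'}$ is injective, choose $h(e)$ points of $U'$ on which evaluation is bijective. Call them a *block*, and remove them from $U'$.
2. Now some polynomial $g$ of degree at most $e$ vanishes on $U'$ but not on $Y$. Compute the irreducible components of $Y\cap\{g=0\}$. Assign each remaining point to one component that contains it, and recurse.

Each level lowers the dimension by one. By Bézout's inequality [18], the varieties at depth $i$ have total degree at most $T^i$. The depth is at most the constant $n+1$, so the procedure takes polynomial time. At most $T^{n+1}\le m^C$ points of $U$ end up outside blocks.

Let $P$ be a block of $Y$, and suppose that $G_u$ does not vanish on $Y$. Since $Y$ is irreducible, multiplication by $G_u$ embeds $R_{e-\Delta}(Y)$ in $R_e(Y)\cong\mathbb F^P$. The image vanishes on $P\cap A_u$. By (2),

$$|P\cap A_u|\le h(e)-h(e-\Delta)\le m^{-n}|P|.$$

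Summing over blocks shows that, for every $u$ we must list, $G_u$ vanishes on some recorded variety.

**Each variety gives few candidates.** Fix a recorded $Y$. The vectors $u$ for which $G_u$ vanishes on $Y$ form an affine space, which we compute by linear algebra. Suppose that it is nonempty. We show that its direction space $L=\{u:f_u\text{ vanishes on }Y\}$ has dimension at most $\binom n2$.

On $Y$, the coordinate $Z_0$ is a polynomial in the others. As $\dim Y\ge1$, one of $Z_1,\dots,Z_n$ is transcendental over $\mathbb F$ in the function field of $Y$. Extend the valuation at infinity in that variable to a real valuation $\nu$ of the function field, and put $\omega_j=-\nu(Z_j)$. Then $\omega_j>0$ for at least one $j\geq1$.

Let $0\ne u\in L$, and let $i$ be the largest index with $u_i\neq0$. The terms of $f_u$ have pole orders $(i'+j)\omega_j$. Their maximum is positive, and it is attained only by terms with $i'=i$. The terms sum to zero, so the maximum is attained at least twice. Hence

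$$(i+j)\,\omega_j=(i+j')\,\omega_{j'}>0\qquad\text{for some }j\ne j'.$$

The ratio $(i+j)/(i+j')$ is strictly monotone in $i$, so each pair $\{j,j'\}$ allows at most one $i$. The nonzero vectors of $L$ thus have at most $\binom n2$ different last nonzero positions, and $\dim L\le\binom n2$.

We can therefore enumerate the at most $\ell^{\binom n2}$ candidates for each recorded variety. ∎

*Proof of Theorem 7.* Choose $n\ge2$ with $n+1>2/\eta$; then also $1/n<\eta$. Set $t=2m^C$ and $q=mt$, and take a prime $\ell\in[q,2q]$. Define

$$V=\mathbb F^{n+1},\quad r=\ell^{n+1},\quad|W|=\ell^n,\quad\mathcal B=\{V\},\quad\mathcal H(u)=\{(V\setminus A_u)\cup W\},$$

with $\xi=1$ and $a=1/(1-m^{-n})\le2$.

Property (H1) holds because $\ell^n\ge2q$. The inequality in (H2) reads $a(|U|-|A_u\cap U|)<|U|-t$. It implies $|A_u\cap U|>m^{-n}|U|+m^C$, so Lemma 8 provides the decoder.

If $a\le1+\epsilon/3$ and $m\ge p$, parts 1 and 2 follow from the polynomial time algorithms of Lemma 6. Otherwise $m=O(\epsilon^{-1/n})$, and we use the algorithms with the factor $2^m$.

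If $\Phi$ is unsatisfiable, then $\Omega(\beta c)$ contains only decoys, and any two are at distance at most $4q\le4\ell$. If $\Phi$ is satisfiable, a hidden solution is at distance at least $2(\ell^n-q)\ge\ell^n$ from every decoy. Taking it together with $k-1$ decoys gives $\mathrm{OPT}\ge2\ell^n/k$. The ratio between the two cases is at least $\ell^{n-1}/(2k)$, which exceeds $r^{1-\eta}$ for large $m$. ∎

**Fully polynomial schemes.** The running time in part 1 cannot be made polynomial in $1/\epsilon$ unless $\mathcal P=\mathcal{NP}$. The unweighted similarity is an integer of size at most $kr$. Lawler's inclusion and exclusion constraints can be added to it as polynomially bounded penalties. A fully polynomial algorithm for GAP would minimize this objective without error, giving a $(1,1+\epsilon)$ bi-approximation of the BCO. Proposition 10 below would then give a $(2,1+\epsilon)$ bi-approximation of the DCP.

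## 6 Application 2: The Exact Cost of Approximating Similarity

Write $H=H_{a,k}$. Let $H_1$ and $H_2$ be the second and third expressions in (1), so that $H=\min\{1,H_1,H_2\}$. Since $a/k>1/(\kappa+1)$, both lines have slope at most $a^2$.

### 6.1 The Lower Bound

**Theorem 9 (Hardness of beating $H$).** *Fix $k\ge2$, rationals $a>1$ and $s\in[0,1]$, and $\eta>0$. There is a uniform problem with linear costs and $D=2r$ whose weighted similarity BCO has a polynomial time $(a,1)$ bi-approximation, and for which the following two cases are $\mathcal{NP}$-hard to distinguish, for all fixed $c,\beta\ge1$.*

- **Completeness:** *Some $k$ distinct optimal solutions have overlap at most $s$.*
- **Soundness:** *Every two members of $\Omega(\beta c)$ share at least $(H(s)-\eta)r$ elements.*

*Proof.* An element that is used by a fraction $x$ of the base sets will be used by a fraction $x/a$ of the hidden sets. We first choose the values of $x$.

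**A template of constant size.** Put $s_x=\varphi(x/a)/x$, which is nondecreasing in $x$. If $\kappa\ge1$, the points $(s_x,x)$ for $x=a/k$, $a\kappa/k$ and $1$ are

$$\Big(0,\frac ak\Big),\qquad\Big(\frac{\kappa-1}{a(k-1)},\frac{a\kappa}k\Big),\qquad\Big(\varphi(1/a),1\Big),\qquad\text{where }\ \varphi(1/a)=\frac{2\kappa k/a-\kappa(\kappa+1)}{k(k-1)}.$$

Substitution shows that the first two lie on $H_1$ and the last two on $H_2$. If $\kappa=0$, then $s_1=0$. In both cases, by mixing two consecutive points or by using $x=1$ alone, we obtain a rational probability distribution $(\nu_x)$ on at most two rationals in $[1/k,1]$ with

$$\sum_x\nu_xs_x\le s,\qquad\sum_x\nu_xx\ge H(s).$$

Choose an integer $L>1+2/\eta$ such that each $xL$ is an integer. Choose positive integers $\rho$ and $N_x$ with $N_x\binom L{xL}x=\nu_x\rho$ for each $x$ in the support. Let $\Gamma$ consist of $N_x$ copies of every $xL$-subset of $[L]$, for each such $x$.

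For $\gamma\in\Gamma$ put $x_\gamma=|\gamma|/L$ and $z_\gamma=x_\gamma/a$. For $i\in[L]$ put $\Gamma_i=\{\gamma\in\Gamma:i\in\gamma\}$. Then $|\Gamma_i|=\sum_\gamma x_\gamma=\rho$, and for $i\ne i'$,

$$|\Gamma_i\cap\Gamma_{i'}|=\rho\sum_x\nu_x\frac{xL-1}{L-1}\ge\Big(H(s)-\frac\eta2\Big)\rho,\qquad\sum_\gamma\varphi(z_\gamma)\le s\rho. \tag{3}$$

**The scheme.** Choose $K\ge2$ such that every $Kz_\gamma$ is an integer. Choose a rational $\theta>0$ with $5\theta ak^2\le\min\{\eta/2,\,1-1/a\}$. Take a prime $\ell\ge4m/\theta^4$ with $\ell=O(m)$, and let $\mathbb F=\mathbb F_\ell$.

Let $Q=\mathbb Z_K^{\lceil\log_2\ell\rceil}\times\mathbb Z_K$ and $M=|Q|$, so that $\ell\le M\le\mathrm{poly}(m)$. For $\omega\in\mathbb F$, with binary representation $\mathrm{bin}(\omega)$, define $\chi_\omega:Q\to\mathbb Z_K$ by

$$\chi_\omega(g,g_0)=\langle g,\mathrm{bin}(\omega)\rangle+g_0.$$

On a uniformly random point of $Q$, these functions are uniform and pairwise independent. This is because the difference of two distinct binary vectors has a coordinate equal to $\pm1$.

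Let $V=\Gamma\times\mathbb F\times Q$ and $r=\rho\ell M$. The base sets are $\Gamma_i\times\mathbb F\times Q$ for $i\in[L]$. An element with first coordinate $\gamma$ has $x(e)=x_\gamma$, so we may take $\xi=1/k$, and $|V|\le kr$.

Let $W$ be the disjoint union of sets $W_1,\dots,W_k$, each of size $(1-1/a)r$. For $i\in[k]$, let $I_{\gamma,i}\subseteq\mathbb Z_K$ be the set of residues of

$$(i-1)Kz_\gamma,\ \dots,\ iKz_\gamma-1.$$

For an assignment $u$, let $p_u(Z)=\sum_{l=1}^mu_lZ^{l-1}$. The list $\mathcal H(u)$ consists of the $k$ sets

$$y_{u,i}=W_i\cup\{(\gamma,\alpha,\zeta)\in V:\chi_{p_u(\alpha)}(\zeta)\in I_{\gamma,i}\}.$$

Each has $\ell M\sum_\gamma z_\gamma=r/a$ elements in $V$, and hence $r$ elements in all.

Finally, set $t=q=\lceil2\theta ak|V|\rceil$. For large $m$ we have $q\ge m$ and

$$2q\le\min\{\eta/2,\ 1-1/a\}\cdot r, \tag{4}$$

which gives (H1).

**The decoder.** Suppose that $a|y_{u,i}\cap U|<x(U)-q/k$. Let $U_{\gamma,\alpha}\subseteq Q$ be the slice of $U$ at $(\gamma,\alpha)$, and define

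$$\delta_{\gamma,i,\alpha}(\omega)=z_\gamma|U_{\gamma,\alpha}|-|U_{\gamma,\alpha}\cap\chi_\omega^{-1}(I_{\gamma,i})|.$$

Dividing the assumed inequality by $a$ gives $\sum_{\gamma,\alpha}\delta_{\gamma,i,\alpha}(p_u(\alpha))>2\theta|V|$. So for some $\gamma$, the sum over $\alpha$ exceeds $2\theta\ell M$. Each term is at most $M$. Hence $\delta_{\gamma,i,\alpha}(p_u(\alpha))>\theta M$ for more than $\theta\ell$ values of $\alpha$.

As $\omega$ varies, the vectors $\mathbf 1[\chi_\omega\in I_{\gamma,i}]-z_\gamma$ in $\mathbb R^Q$ are orthogonal and have squared norm at most $M$. Bessel's inequality gives $\sum_\omega\delta_{\gamma,i,\alpha}(\omega)^2\le M^2$. Thus the set

$$P_{\gamma,i}=\{(\alpha,\omega):\delta_{\gamma,i,\alpha}(\omega)>\theta M\}$$

has at most $\ell/\theta^2$ points, and more than $\theta\ell$ of them lie on the graph of $p_u$.

Given $N$ points of $\mathbb F^2$, Sudan's algorithm [24] lists all polynomials of degree at most $m$ that pass through more than $2\sqrt{mN}$ of them. It runs in deterministic time polynomial in $N$, $m$ and $\ell$. By the choice of $\ell$, we have $\theta\ell\ge2\sqrt{m\ell/\theta^2}$. Running it on every $P_{\gamma,i}$ therefore proves (H2), and Lemma 6 supplies the $(a,1)$ bi-approximation.

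**The gap.** Suppose that $u$ satisfies $\Phi$. The intervals $I_{\gamma,1},\dots,I_{\gamma,k}$ are consecutive around $\mathbb Z_K$. They cover each residue $\lfloor kz_\gamma\rfloor$ or $\lceil kz_\gamma\rceil$ times, and $kz_\gamma$ times on average. The sets $W_i$ are disjoint. By the definition of $\varphi$ and (3), the $k$ distinct optimal solutions $y_{u,i}$ have overlap $\ell M\sum_\gamma\varphi(z_\gamma)/r\le s$.

If $\Phi$ is unsatisfiable, then $\Omega(\beta c)$ contains only decoys. By (3) and (4), any two of them share at least $(H(s)-\eta/2)r-2q\ge(H(s)-\eta)r$ elements. ∎

### 6.2 Algorithms from the Unweighted BCO

We begin with the case left out of [13, Theorem 13]. The next proposition holds for any metric on the solutions. In it, $D$ may be any upper bound on the diameter, and similarity means $D-d$.

**Proposition 10 (Error in both objectives).** *Furthest insertion with an $(a,b)$ bi-approximation of the unweighted similarity BCO returns $k$ distinct members of $\Omega(bc)$ with average distance at least $a\cdot\mathrm{OPT}/2-(a-1)D$.*

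*In particular, $a=1$ gives a $(2,b)$ bi-approximation, and $a=1+\epsilon$ gives a $(4,b)$ bi-approximation whenever $\mathrm{OPT}\ge4\epsilon D/(1+2\epsilon)$.*

*Proof.* Let $S^*$ be optimal, and let $P$ be the current set, with $1\le i=|P|<k$. We claim that some point of $S^*\setminus P$ has average distance at least $\mathrm{OPT}/2$ from $P$. This is the lemma of Birnbaum and Goldman [2]. We include a proof because $P$ need not lie in $\Omega(c)$.

Put $A=P\cap S^*$, $B=P\setminus S^*$ and $C=S^*\setminus P$. Write $d(X)$ for the sum of distances over unordered pairs in $X$, and $d(X,Y)$ for the sum over $X\times Y$. The triangle inequality gives $|Y|\,d(X)\le(|X|-1)\,d(X,Y)$.

Let $\rho=d(C)/(|C|-1)$, with $\rho=0$ if $|C|=1$. Then

$$d(A,C)\ge|A|\rho,\qquad d(B,C)\ge|B|\rho,\qquad d(S^*)\le(k-1)\Big(\frac{d(A,C)}{|C|}+\rho\Big).$$

Using $i|C|/k=(1-i/k)|A|+|B|$, we obtain

$$i|C|\,\frac{\mathrm{OPT}}2=\frac{i|C|\,d(S^*)}{k(k-1)}\le\frac ik\,d(A,C)+\frac{i|C|}k\,\rho\le d(A,C)+d(B,C)=d(P,C).$$

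This proves the claim. Each inserted solution therefore has average similarity at most $a(D-\mathrm{OPT}/2)$ to its predecessors, and the bound follows. ∎

With $D=2r$, the guarantee is overlap at most $a(1+s)/2$. Since $H_{a,2}(s)=\min\{1,a(1+s)/2\}$, furthest insertion is optimal for $k=2$.

**Corollary 11 (The Type 5 condition is sharp).** *Let $0<\epsilon<1/2$ be rational, and let $\sigma<4\epsilon/(1+2\epsilon)$. There is a uniform problem whose similarity BCO has a polynomial time $(1+\epsilon,1)$ bi-approximation, with the following property. Unless $\mathcal P=\mathcal{NP}$, for $k=2$ and fixed $c,\beta\geq1$, no polynomial time algorithm is a $(4,\beta)$ bi-approximation on all instances with $\mathrm{OPT}\ge\sigma D$.*

*Proof.* We may increase $\sigma$ so that it is positive and rational. Then

$$1-H_{1+\epsilon,2}(1-\sigma)=\max\{0,\ (1+\epsilon)\sigma/2-\epsilon\}<\sigma/4.$$

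Apply Theorem 9 with $s=1-\sigma$ and a small $\eta$. The output of a supposed algorithm can be verified by Lemma 6, so it would distinguish the two cases. ∎

For large $k$, local search approaches the lower bound.

**Proposition 12 (Local search).** *Let $s$ be the least overlap of $k$ distinct members of $\Omega(c)$ in a uniform problem. With polynomially many calls to an $(a,b)$ bi-approximation of the unweighted similarity BCO, one can find $k$ distinct members of $\Omega(bc)$ with overlap at most $a^2s+(a^2+1)/(k-1)$.*

*Proof.* Start with $k$ distinct solutions $S=\{y_1,\dots,y_k\}$ returned by the BCO. For each $i$, call the BCO with $X=S\setminus\{y_i\}$, and replace $y_i$ by the answer if this lowers the overlap. The total size of the pairwise intersections is an integer of size at most $k^2r$, so the process stops after polynomially many steps.

Index an optimal set $\{y_1^*,\dots,y_k^*\}$ so that solutions it shares with the final $S$ have the same index. Then $y_i^*\notin S\setminus\{y_i\}$, and so

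$$\sum_{l\ne i}|y_i\cap y_l|\le a\sum_{l\ne i}|y_i^*\cap y_l|.$$

Put $h=\mathrm{ov}(S)$ and $\delta=1/(k-1)$. We have $\|\sum_iy_i\|^2=k(k-1)r(h+\delta)$, and likewise for the optimum. Summing over $i$ and applying Cauchy–Schwarz gives $h\le a\sqrt{(h+\delta)(s+\delta)}$. Hence $h-\delta\le h^2/(h+\delta)\le a^2(s+\delta)$. ∎

### 6.3 The Matching Algorithm

To reach $H$ for every $k$, we compute a fractional selection of solutions and round it to distinct ones.

**Lemma 13 (Self-avoiding rounding).** *Let $\mathcal Y$ be a finite family of $r$-sets, and let $\pi\in[0,1]^{\mathcal Y}$ have sum $k$. Put $x=\frac1k\sum_y\pi_y\,y$. Then some $k$ distinct members of $\mathcal Y$ have overlap at most $\|x\|^2/r$.*

*Proof.* By continuity, we may assume that $\pi$ lies in the relative interior of the set of allowed vectors. The maximum entropy distribution on $k$-subsets $S\subseteq\mathcal Y$ with marginals $\pi$ then has the form $\Pr[S]\propto\prod_{y\in S}\lambda_y$, with all $\lambda_y>0$.

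Its generating polynomial $g$ is the $k$th elementary symmetric polynomial after positive rescalings. By the Marcus–Lopes inequality [20], $g^{1/k}$ is concave on the positive orthant. At the all-ones vector, $g=1$ and $\nabla g=\pi$. The Hessian $J$ of $g$ there has zero diagonal and off-diagonal entries $\Pr[y,y'\in S]$. Concavity gives $J\preceq(1-1/k)\,\pi\pi^{\mathsf T}$.

Apply this inequality to the vector $(\mathbf 1[e\in y])_{y\in\mathcal Y}$ and sum over $e$:

$$\mathbb E\sum_{y\ne y'\in S}|y\cap y'|\le(1-1/k)\,\|kx\|^2=k(k-1)\|x\|^2.\qquad∎$$

**Theorem 14 (Attaining $H$).** *Fix a rational $a\ge1$ and $\eta>0$. Suppose that the weighted similarity BCO of a uniform problem has an $(a,b)$ bi-approximation. With $O(k)$ calls to it and polynomial additional time, one can find $k$ distinct members of $\Omega(bc)$ with overlap at most $H_{a,k}(s)+\eta$, where $s$ is the least overlap of $k$ distinct members of $\Omega(c)$.*

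*Proof.* Let $z^*$ be the mean vector of an optimal set, so that $\sum_e\varphi(z_e^*)=sr$.

Given weights $w$, call the BCO $k$ times, each time excluding the previous answers. At the $i$th call, one of the $i$ lightest members of the optimal set is still allowed. We therefore obtain a *batch* of $k$ distinct solutions whose mean vector $x'$ satisfies

$$\langle w,x'\rangle\le a\langle w,z^*\rangle. \tag{5}$$

**Finding a fractional selection.** Fix a rational $0<\mu\le\eta/(10a^2)$. Extend $\varphi$ by zero to negative arguments, and define

$$\psi(z)=\frac1\mu\int_{z-\mu}^z\varphi,\qquad\Psi(\zeta)=\sum_e\psi(\zeta_e).$$

The slope of $\varphi$ on $[i/k,(i+1)/k]$ is $2i/(k-1)$, which is at most $\min\{2,4z\}$ for $z$ in that interval. It follows that $\psi$ is convex and nondecreasing, that $\psi'$ is $(2/\mu)$-Lipschitz, and that $\psi(z)\le\varphi(z)\le\psi(z)+4\mu z$ on $[0,1]$.

Start with any batch. Let $x_i$ be the mean vector of the first $i$ batches, and put $\zeta_i=x_i/a$. Obtain the next batch from the weights $w=\nabla\Psi(\zeta_i)\ge0$, scaled to integers.

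Put $G_i=\Psi(\zeta_i)-sr$. By (5) and convexity,

$$\langle w,\ x'/a-\zeta_i\rangle\le\langle w,\ z^*-\zeta_i\rangle\le\Psi(z^*)-\Psi(\zeta_i)\le-G_i.$$

Also $\|x'/a-\zeta_i\|^2\le2r$. Smoothness now gives

$$G_{i+1}\le G_i-\frac{G_i}{i+1}+\frac{2r}{\mu(i+1)^2}.$$

Since $G_1\le r$, we get $NG_N\le r+(2r/\mu)\ln N$. For a constant $N$ depending only on $\mu$, this yields $G_N\le\mu r$. The vector $x=x_N$ then satisfies

$$\sum_ex_e=r,\qquad0\le x_e\le1,\qquad\sum_e\varphi(x_e/a)\le(s+5\mu)r. \tag{6}$$

**Bounding its norm.** For every $x\in[0,1]$ we claim that

$$x^2\le\frac ak\,x+\Big(1-\frac1k\Big)a^2\varphi(x/a), \tag{7}$$

$$x^2\le\Big(\frac{a\kappa}k-\frac{\kappa-1}{\kappa+1}\Big)x+\frac{a(k-1)}{\kappa+1}\,\varphi(x/a). \tag{8}$$

Put $n=kx/a<\kappa+1$ and $P=k(k-1)\varphi(x/a)$. Chords of a convex function lie above it, so $P\ge n(n-1)$. This is (7). Inequality (8) is equivalent to

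$$\frac ak\,n(n-\kappa)\le\frac{P-(\kappa-1)n}{\kappa+1}.$$

If $n\le\kappa$, the right side is at least $n(n-\kappa)/(\kappa+1)$, which suffices because $a/k>1/(\kappa+1)$. If $n>\kappa$, then $P=2\kappa n-\kappa(\kappa+1)$. The right side is then $n-\kappa$, and the left side is $x(n-\kappa)$.

Summing (7), (8) and $x^2\le x$ over the coordinates, and using (6), we find

$$\|x\|^2/r\le H(s+5\mu)\le H(s)+\eta/2.$$

**Rounding.** Let $\mathcal Y$ be the union of the $N$ batches, and let $\pi_y$ be the fraction of batches that contain $y$. By Lemma 13, some $k$ distinct members of $\mathcal Y$ have overlap at most $H(s)+\eta/2$.

If $k\le1+4/\eta$, we find them by exhaustive search. Otherwise we apply Proposition 12 to the explicit family $\mathcal Y$, with $a=1$. This loses at most $2/(k-1)\le\eta/2$. ∎

Theorems 9 and 14 also locate the point at which diversity becomes approximable. Fix $k$ and a rational $a>1$. We have $H(s)<1$ exactly when $s<\varphi_k(1/a)$. So, unless $\mathcal P=\mathcal{NP}$, an $a$-approximation of weighted similarity and the promise $\mathrm{OPT}\ge2r\sigma$ guarantee a constant ratio for all uniform problems if and only if

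$$\sigma>1-\varphi_k(1/a).$$

This threshold is $\min\{1,\,2-2/a\}$ for $k=2$, and it tends to $1-1/a^2$ as $k$ grows.

## 7 Solutions of Unequal Size: Diverse Approximate Shortest Paths

Section 6 of [13] states a 2-approximation for diverse $c$-approximate shortest paths in digraphs under Hamming distance. Its insertion step minimizes the number of shared arcs. However, $d(P,P')=|P|+|P'|-2|P\cap P'|$ also depends on the number of arcs in each path, so that step need not find the furthest path.

The next theorem shows that no other polynomial time algorithm achieves the stated guarantee either, unless $\mathcal P=\mathcal{NP}$. Exact $\mathcal{NP}$-hardness was proved in [16] with a large length bound, and the survey [8] lists hardness for bounds near the shortest length as open. Our proof uses the familiar connection between disjoint paths and long directed paths [3].

**Theorem 15.** *Fix $k\ge2$, $c>1$, $\beta\ge1$ and $\eta\in(0,1)$. Unless $\mathcal P=\mathcal{NP}$, the DCP for $c$-approximate shortest simple $st$-paths in unweighted $N$-vertex digraphs, under Hamming distance, has no polynomial time $(N^{1-\eta},\beta)$ bi-approximation.*

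*Proof.* Given an $n$-vertex digraph with distinct terminals $s_1,t_1,s_2,t_2$, it is $\mathcal{NP}$-complete to decide whether there are vertex-disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$ [9].

Put $M=n^{\lceil2/\eta\rceil}$ and $L=\lceil(M+n+2)/(c-1)\rceil$. Add new vertices $s,z,t$ and the following paths, all with new internal vertices:

- a path of $L$ arcs from $s$ to $z$;
- $k$ paths of two arcs from $z$ to $t$;
- the arcs $(z,s_1)$ and $(t_2,t)$;
- a path of $M$ arcs from $t_1$ to $s_2$.

Then $N=O(M)$. Every simple $st$-path has between $L$ and $L+M+n+2\le cL$ arcs, so all of them are $c$-approximate.

A simple $st$-path through the path of $M$ arcs exists exactly when the two disjoint paths exist. If they do, that path and $k-1$ shortest paths have average distance at least $2M/k$. If they do not, every simple $st$-path has at most $n+1$ arcs after the common prefix, so all distances are at most $2(n+1)$. The ratio $M/(k(n+1))$ exceeds $N^{1-\eta}$ for large $n$. ∎

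## 8 Conclusion

For uniform problems, we determined the best guarantee that follows from approximating weighted similarity. The reduction of Gao et al. extends to the GAP class under its Type 5 condition. For $k=2$ that condition is optimal, and with no condition the diversity can be almost completely inapproximable. Three questions remain.

- Does a classical problem with solutions of equal size exhibit the separation of Theorem 7?
- For $k\ge3$, can the unweighted similarity BCO alone attain $H_{a,k}$? Our bounds leave an additive gap of $O(a^2/k)$.
- What is the corresponding trade-off for the minimum pairwise distance?
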